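# Monotone Penalties: What does a tight convex relaxation cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-homogeneous convex envelope preserves every monotone combinatorial penalty, but it is intractable in general. We determine what can be preserved by convex relaxations that are computable from polynomially many values of the penalty. With $\ell_\infty$-regularization, a greedy formula gives a tight relaxation of *every* monotone penalty. Tractability has a price, however: in dimension $d$, the best achievable Lipschitz constant is $\exp(\tilde\Theta(\sqrt d))$, against at most $d$ for the envelope. With $\ell_2$-regularization this price disappears. We give a tractable relaxation that has the same strongly stable supports as the penalty, and that is exact above an amplitude within a factor $\pi$ of the worst-case optimum. Tight homogeneous relaxations need exponentially many values, even when they exist. Our lower bounds hold for all algorithms in the value oracle model.

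## 1 Introduction

In *structured sparsity*, prior knowledge about a parameter vector $w$ is expressed by a set function $F$ that prices its support [1, 2]. Learning with such a penalty is a combinatorial problem, so $F$ is usually replaced by a convex surrogate. A useful surrogate has to retain the structure of $F$, and it has to be computable.

The first requirement is well understood for convex envelopes. Obozinski and Bach [3] showed that the *homogeneous* envelope can lose most of the structure. El Halabi, Bach and Cevher [4] proved that the *non-homogeneous* envelope is tight, meaning that it agrees with $F$ on indicator vectors, exactly when $F$ is monotone.

The second requirement is known to hold for special classes, notably submodular functions [5, 6] and totally unimodular penalties [7]. In general, envelopes and other canonical extensions are hard to evaluate [8, 9]. But the envelope is only one of many tight relaxations, and its hardness says nothing about the others. We therefore ask:

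> Which structures are preserved by *some* convex relaxation that can be computed in polynomial time, and at what price?

We assume only that $F$ can be evaluated. Our contributions are as follows.

- Every monotone $F$ has a tight convex relaxation whose value and subgradient are computed from one sort and $d$ values of $F$ (Section 3.1).
- The best condition number of a tractable tight relaxation is $\exp(\tilde\Theta(\sqrt d))$. We prove both bounds, and this is our main result (Section 3.2).
- With $\ell_2$-regularization, every monotone $F$ has a tractable relaxation that is exact above a near-optimal amplitude. It yields a convex program that asymptotically recovers every weakly stable support (Section 4).
- Tight norms cannot be evaluated with $2^{o(d)}$ queries, even for penalties that the homogeneous envelope preserves exactly (Section 5).

Earlier impossibility results that go beyond envelopes concern a fixed formalism, such as linear or semidefinite programs of small size [10, 11, 12, 13]. Ours allow arbitrary computation but access $F$ through an oracle, so the two kinds of result are incomparable. All proofs are in the Appendix.

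**Notation.** We write $V=\{1,\dots,d\}$ with $d\ge2$, $\mathbb 1_A$ for the indicator vector of $A\subseteq V$, and $\mathbb 1=\mathbb 1_V$. Absolute values, positive parts $[\cdot]_+$ and products $w\circ v$ act coordinatewise. We set $F(i|A)=F(A\cup\{i\})-F(A\setminus\{i\})$. The notation $\tilde\Theta$ hides powers of $\log d$.

## 2 Combinatorial penalties and tractable relaxations

Throughout, $F:2^V\to\mathbb R_+$ is monotone, with $F(\varnothing)=0$ and $F(V)>0$. Following [3, 4], we consider
$$F_\infty(w)=F(\mathrm{supp}(w))\ \text{ on }[-1,1]^d,\qquad F_2(w)=\tfrac12F(\mathrm{supp}(w))+\tfrac12\|w\|_2^2 .$$
The non-homogeneous envelope of $F_\infty$ is
$$\Theta_\infty(w)=\min_{a\ge0}\Big\{\sum_Sa_SF(S):\ \sum_Sa_S\mathbb 1_S\ge|w|,\ \sum_Sa_S=1\Big\}.\tag{1}$$
Dropping the last constraint gives the homogeneous envelope $\Omega_\infty$.

### 2.1 Tightness and conditioning

As in [4], regularizers are *absolute*: $\Phi(w)=\Phi(|w|)$. An absolute convex function is nondecreasing in each $|w_i|$. Conversely, $g(|w|)$ is convex whenever $g$ is convex and nondecreasing.

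**Definition 1 (Tightness).** An absolute convex function $\Phi:[-1,1]^d\to\mathbb R$ is a *relaxation of $F$ with distortion $\alpha$* if
$$F(A)/\alpha\le\Phi(\mathbb 1_A)\le F(A)\qquad\text{for all }A\subseteq V.$$
It is *tight* if $\alpha=1$. Its *condition number* $L(\Phi)$ is its Lipschitz constant for $\|\cdot\|_\infty$, divided by $F(V)$.

Every relaxation satisfies $0\le\Phi\le F_\infty$. The envelope is tight [4, Prop. 1] and has $L(\Theta_\infty)\le d$, because raising $|w_i|$ by $\delta$ in (1) only requires adding $i$ to sets of total weight at most $\delta$.

Tightness means little without a bound on $L$. The discontinuous function $F(\{i:|w_i|=1\})$ is convex and tight, yet it vanishes on the whole open cube. In general, $1/L$ is the scale of distances from $\mathbb 1_A$ at which $\Phi$ is guaranteed to reflect $F(A)$.

### 2.2 Relaxation schemes

**Definition 2 (Scheme).** A *scheme with $N$ queries* assigns a relaxation $\Phi_F$ to each $F$ in a given class. It comes with a randomized algorithm that, on input $w\in[-1,1]^d$, adaptively queries at most $N$ values of $F$ and returns $\hat\Phi$ with
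$$\mathbb E|\hat\Phi-\Phi_F(w)|\le F(V)/d^2 .$$

Running time and the form of $\Phi_F$ are unrestricted. Our lower bounds hold in this generality, while our constructions use polynomially many arithmetic operations.

## 3 Non-homogeneous $\ell_\infty$-relaxations

### 3.1 A greedy relaxation

Let $v_1\ge\dots\ge v_d$ be the sorted entries of $|w|$, and set $v_0=1$. Let $A_j$ contain the indices of the $j$ largest entries. Define
$$\Lambda_F(w)=\sum_{j=1}^d\big(F(A_j)-F(A_{j-1})\big)\Big[1-\sum_{l=0}^{j-1}2^{d-l}(v_l-v_{l+1})\Big]_+ .\tag{2}$$
Without the weights $2^{d-l}$, the bracket equals $v_j$ and (2) is the Lovász extension, which is convex only for submodular $F$. With them, monotonicity suffices.

**Theorem 1.** *For every monotone $F$, the function $\Lambda_F$ is a tight relaxation with $L(\Lambda_F)\le2^d$. Its value and a subgradient are computed exactly from one sort and $d$ queries.*

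Since $\log_2L\le d$, cutting-plane methods solve convex learning problems regularized by $\Lambda_F$ in time polynomial in $d$ and in the number of digits of accuracy. The proof writes a monotone Boolean function as a threshold of a submodular function of exponential range. Such representations are studied in [14]; the one we use costs a single query per value.

**Example 1 (Down-monotone structures).** Let $\mathcal M$ be a nonempty down-monotone family of allowed patterns with $V\notin\mathcal M$, and let $F(A)=1$ if $A\notin\mathcal M$ and $0$ otherwise. Then $\{\Lambda_F=0\}$ is a sign-invariant polytope that contains $\mathbb 1_A$ exactly when $A\in\mathcal M$. It can be separated with $d$ membership tests. Thus every efficiently recognizable hard constraint of the kind considered in [4] has a tractable tight relaxation.

### 3.2 The optimal condition number

The greedy relaxation is very steep: it vanishes whenever $\|w\|_\infty\le1-2^{-d}$. Independent rounding does much better.

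**Theorem 2.** *Every monotone $F$ has a tight relaxation $\Phi_F$ with*
$$L(\Phi_F)\le\exp\big(O(\sqrt d\,\log^{3/2}d)\big).$$
*It can be evaluated with expected error at most $\epsilon F(V)$ using $\mathrm{poly}(1/\epsilon)$ queries and $\mathrm{poly}(d,1/\epsilon)$ operations.*

Reparametrizing the multilinear extension to obtain a convex program is an idea of Dughmi, Roughgarden and Yan [15], who applied it to sums of matroid rank functions. We show that, after a small perturbation, one reparametrization works for all monotone Boolean functions.

The exponent $\sqrt d$ cannot be improved by any method.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Consider any scheme with $N$ queries and distortion at most $4/3$ on the monotone functions whose values on nonempty sets lie in $\{1,2\}$. Then for some such $F$,*
$$L(\Phi_F)\ge c_0\exp\Big(c_0\sqrt{d/\log(Nd)}\Big).$$

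For polynomial $N$, Theorems 2 and 3 determine $\log L$ up to a factor $O(\log^2d)$. Theorem 3 also shows that a polynomial condition number, like that of the envelope, requires $\exp(\Omega(d/\log^2d))$ queries.

The proof follows the slack $\mathbb 1-|w|$ along a path. At each step, the slack is multiplied by $3/2$ on a hidden set $P$, and by $1/2$ on decoys whose slack is currently the same. If the algorithm cannot tell $P$ from its decoys, convexity prevents $\Phi_F$ from decreasing on average. Yet the path starts exponentially close to an expensive support and ends on a cheap one.

Hiding a set at one point is standard [16], and Dughmi and Vondrák [17] amplified such gaps through convexity in mechanism design. The difficulty here is that one function must hide the *same* set at about $\sqrt d$ points, although any two of these points reveal it.

## 4 Non-homogeneous $\ell_2$-relaxations

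The envelope of $F_2$ is obtained from $\Theta_\infty$ by a variational formula [4, Lemma 2], so one might expect the same obstruction. It can be avoided by not passing through an $\ell_\infty$-relaxation.

### 4.1 A relaxation by independent rounding

Let
$$\psi(u)=(1-d^{-1/2})\sin^2u+d^{-1/2}\sin u\quad\text{for }0\le u\le\pi/2,$$
and $\psi(u)=1$ for $u\ge\pi/2$. Let $S_w$ contain each $i$ independently with probability $\psi\big(|w_i|/(2\sqrt{F(V)})\big)$, and define
$$\Gamma_F(w)=\tfrac12\mathbb E\,F(S_w)+\tfrac12\|w\|_2^2 .$$

We recall the notions of stability from [4]. A set $J$ is *weakly stable* for $F$ if $F(i|J)>0$ for all $i\notin J$. It is *strongly stable* for $F$ if $F(i|A)>0$ for all $A\subseteq J$ and $i\notin J$. It is *strongly stable* for a regularizer $\Phi$ if, for every $w$ supported in $J$, there is $M>0$ such that $\Phi(w+\Delta)\ge\Phi(w)+M\|\Delta\|_\infty$ for all $\Delta$ supported in $J^c$.

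**Theorem 4.** *For every monotone $F$:*

1. *$\Gamma_F$ is absolute and strongly convex, and $\Gamma_F\le F_2$.*
2. *$\Gamma_F(w)=F_2(w)$ whenever all nonzero entries of $w$ have magnitude at least $\pi\sqrt{F(V)}$.*
3. *$\Gamma_F$ and $F$ have the same strongly stable sets.*
4. *Given $F(V)$, unbiased estimates of the value and of a subgradient cost $1$ and $d+1$ queries respectively.*

*Conversely, if a convex function $\Phi\le F_2$ equals $F_2$ at $w$, then $w_i^2\ge F(i|\mathrm{supp}(w))$ for all $i\in\mathrm{supp}(w)$.*

A marginal can be as large as $F(V)$, so the amplitude in item 2 is optimal in the worst case up to the factor $\pi$, even among intractable relaxations. Absorbing a non-convex penalty into a quadratic term is classical [18, 19]. What Theorem 4 adds is that the curvature needed depends neither on $d$ nor on the interactions in $F$, but only on $F(V)$.

**Example 2 (Range penalty).** For $F(A)=\max A-\min A+1$, the function $\Gamma_F$ is exact above amplitude $\pi\sqrt d$. On the support $\{1,d\}$, no convex relaxation is exact below $\sqrt{d-1}$.

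### 4.2 Support recovery

Suppose $X^\top X\succeq\mu I$ with $\mu>0$. For $\lambda>0$, consider
$$\min_w\ \tfrac12\|y-Xw\|_2^2-\tfrac\mu2\|w\|_2^2+\lambda\,\Gamma_F\big(\sqrt{\mu/\lambda}\;w\big).\tag{3}$$
This problem is strongly convex and can be solved by stochastic subgradient methods.

**Corollary 1.** *Let $\bar w$ be the least-squares estimate on a set $J$, and let $z=X^\top(y-X\bar w)$. Assume that*
$$|\bar w_i|\ge\pi\sqrt{\lambda F(V)/\mu}\quad(i\in J),\qquad|z_i|\le\frac{\sqrt{\lambda\mu}\;F(i|J)}{4\sqrt{dF(V)}}\quad(i\notin J).$$
*Then $\bar w$ is the unique minimizer both of (3) and of $\frac12\|y-Xw\|_2^2+\frac\lambda2F(\mathrm{supp}(w))$.*

*In particular, let $y=Xw^*+\varepsilon$ with centered i.i.d. noise of finite variance, $d$ fixed and $X^\top X/n\to Q\succ0$. Take $\mu=\lambda_{\min}(X^\top X)$, $\lambda\to\infty$ and $\lambda/n\to0$. If $J=\mathrm{supp}(w^*)$ is weakly stable, the two conditions hold with probability tending to one.*

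For comparison, the guarantee for the adaptive estimator in [4, Cor. 2] assumes strong stability and a preliminary estimate.

## 5 Homogeneous relaxations

A tight norm exists exactly when $\Omega_\infty$ is tight [3]. Even on this class, Theorem 1 has no homogeneous counterpart.

**Theorem 5.** *Let $d\ge16$. Consider a scheme with $N$ queries that assigns an absolute norm of distortion $\alpha$ to every $F$ that is positive on nonempty sets and for which $\Omega_\infty$ is tight. Then*
$$\alpha\ge\tfrac19\log_2\Big(1+\sqrt{d/(2\log(Nd^2))}\Big).$$
*In particular, constant distortion requires $2^{\Omega(d)}$ queries.*

## 6 Conclusion

Monotonicity characterizes the structures that admit a tight convex relaxation, even if the relaxation must be computable in polynomial time. The three relaxation families differ sharply in cost. Tight norms need exponentially many queries, tractable $\ell_\infty$-relaxations have optimal condition number $\exp(\tilde\Theta(\sqrt d))$, and tractable $\ell_2$-relaxations lose only a constant factor in worst-case amplitude.

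Our lower bounds concern value oracles, and we leave open whether they hold for explicit penalties under standard complexity assumptions. We also do not know whether Theorem 2 can be achieved with exact deterministic evaluation.

## 7 Appendix

### 7.1 The greedy relaxation (Proof of Theorem 1)

Formula (2) is linear in $F$. Moreover,
$$F=\int_0^{F(V)}F_t\,dt,\tag{4}$$
where $F_t$ is the indicator of $\{A:F(A)>t\}$, a monotone Boolean function. It therefore suffices to treat Boolean $F$ with $F(V)=1$.

Let $G(A)=-2^{d-|A|}(1-F(A))$. This function is nonpositive and nondecreasing. We check that it is submodular, that is, for distinct $i,j\notin A$,
$$G(A\cup\{i\})+G(A\cup\{j\})\ge G(A)+G(A\cup\{i,j\}).$$
If $F(A)=1$, all four terms vanish. Otherwise the left side is at least $-2\cdot2^{d-|A|-1}=G(A)$, which is at least the right side.

Put $v_{d+1}=0$. The Lovász extension $\hat G(|w|)=\sum_{l=0}^d(v_l-v_{l+1})G(A_l)$ is then convex [5] and nondecreasing. Its greedy subgradients have $\ell_1$-norm $G(V)-G(\varnothing)=2^d$.

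Only the first index $j$ with $F(A_j)=1$ contributes to (2), so
$$\Lambda_F(w)=\big[1+\hat G(|w|)\big]_+ .$$
This function is absolute, convex and $2^d$-Lipschitz, and $\Lambda_F(\mathbb 1_A)=[1+G(A)]_+=F(A)$.

A subgradient is obtained by freezing the order and the signs in (2), discarding the vanishing brackets, and differentiating. This rule is linear in $F$, so it applies to general $F$ as well. ∎

### 7.2 Upper bound on the condition number (Proof of Theorem 2)

We first assume that $F$ is Boolean with $F(V)=1$.

**Step 1: a convex reparametrization.** Set
$$\delta=\frac1{6d},\qquad\ell=\log(1+6d),\qquad\kappa=1+\sqrt{d\ell/2},\qquad b=\log(6d).$$
For $\theta\in\mathbb R^d$, let $S$ contain each $i$ independently with probability $p_i=1/(1+e^{-\theta_i})$, and let $G(\theta)=\mathbb E[F(S)+\delta|S|]$.

Write $u_i=F(i|S)+\delta\in[\delta,1+\delta]$. Let $p^{(i)}_j$ be the probability that $j\in S$ under the law with density $u_i/\mathbb Eu_i$ relative to the law of $S$. Differentiating gives
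$$\partial_iG=p_i(1-p_i)\,\mathbb Eu_i>0,\qquad\partial_{ii}G=(1-2p_i)\,\partial_iG,\qquad\partial_{ij}G=(p^{(i)}_j-p_j)\,\partial_iG\quad(j\ne i).$$

We bound the last term by the entropy argument of [20]. The density is at most $e^\ell$, so the relative entropy of the tilted law is at most $\ell$. Relative entropy with respect to a product law dominates the sum of the relative entropies of the marginals. Pinsker's inequality then gives $2\sum_j(p^{(i)}_j-p_j)^2\le\ell$. By Cauchy–Schwarz, $\sum_j|\partial_{ij}G|\le\kappa\,\partial_iG$, and diagonal dominance yields
$$\nabla^2G+\kappa\,\mathrm{diag}(\nabla G)\succeq0.\tag{5}$$

For $t\in[0,1]$ let
$$\vartheta(t)=-b-\kappa^{-1}\log\big(1-(1-e^{-2\kappa b})t\big).$$
Then $\vartheta(0)=-b$, $\vartheta(1)=b$, $0<\vartheta'\le e^{2\kappa b}$ and $\vartheta''=\kappa(\vartheta')^2$. Define $g(v)=G(\vartheta(v_1),\dots,\vartheta(v_d))$. Its Hessian is the matrix in (5), multiplied on both sides by $\mathrm{diag}(\vartheta'(v_i))$. Hence $g$ is convex and nondecreasing on $[0,1]^d$.

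At $v=\mathbb 1_A$ we have $\mathbb P(S\ne A)\le de^{-b}=1/6$. So $g(\mathbb 1_A)\le1/3$ if $F(A)=0$, and $g(\mathbb 1_A)\ge5/6$ if $F(A)=1$.

**Step 2: exact tightness.** On $(-\infty,1]^d$ let
$$\Psi(v)=2\big[g([v]_+)-1/3\big]_+ .$$
This function is convex and nondecreasing, takes values in $[0,2]$, and is $de^{2\kappa b}$-Lipschitz for $\|\cdot\|_\infty$. Also $\Psi(\mathbb 1_A)=0$ if $F(A)=0$, and $\Psi(\mathbb 1_A)\ge1$ otherwise. With $c=\mathbb 1-|w|$, define
$$\Phi_F(w)=\inf_{0<s\le1}\varphi(c,s),\qquad\varphi(c,s)=1-s+s\,\Psi(\mathbb 1-c/s).$$
The perspective of a convex function is convex, so $\varphi$ is jointly convex. It is nonincreasing and $de^{2\kappa b}$-Lipschitz in $c$. Thus $\Phi_F$ is absolute and convex, and
$$\log L(\Phi_F)\le\log d+2\kappa b=O(\sqrt d\log^{3/2}d).$$
For $w=\mathbb 1_A$ we have $[\mathbb 1-c/s]_+=\mathbb 1_A$ for every $s$. Therefore $\Phi_F(\mathbb 1_A)=\min\{1,\Psi(\mathbb 1_A)\}=F(A)$.

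**Step 3: evaluation.** Extend $\varphi$ continuously by $\varphi(c,0)=1$. Since $\Psi$ is nonnegative and nondecreasing, $\varphi(c,s')\le\varphi(c,s)+s-s'$ for $s'\le s$. Restricting $s$ to the multiples of $\epsilon$ in $[0,1]$ therefore costs at most $\epsilon$.

At each grid point, $g$ is the expectation of a bounded variable that is sampled with one query. Taking $O(\epsilon^{-2}\log(2/\epsilon))$ samples per point estimates $\Phi_F(w)$ with expected error $O(\epsilon)$.

For general $F$, set $\Phi_F=\int_0^{F(V)}\Phi_{F_t}\,dt$. By (4), this is a tight relaxation with the same bound on $L$. It is estimated by averaging over $O(\epsilon^{-2})$ uniformly drawn values of $t$. ∎

### 7.3 Gradients do not detect hidden directions

Both lower bounds use the following setting. Fix a scheme with $N$ queries. Let $F$ be random with $F(V)\le M$, and let $\mathcal V$ be a random variable, called the *view*. Suppose that $\mathcal V$ determines a function $\bar F$ in the class of the scheme such that, for every fixed $A$,
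$$\mathbb P\big(F(A)\ne\bar F(A)\mid\mathcal V\big)\le\frac1{Nd^2}.\tag{6}$$

**Lemma 1.** *Let $\xi\in[-1,1]$ satisfy $\mathbb E[\xi\mid\mathcal V]=0$. Let $w\in[-1,1]^d$ depend only on $\mathcal V$ and on independent randomness. Then $|\mathbb E[\xi\,\Phi_F(w)]|\le2M/d^2$.*

*Proof.* Clip the output of the algorithm to $[0,M]$, which does not increase its error. Run it at $w$, with the same coins, on $F$ and on $\bar F$, and call the outputs $\hat\Phi$ and $\bar\Phi$.

Given $\mathcal V$, the second run is independent of $(F,\xi)$, so $\mathbb E[\xi\bar\Phi]=0$. By (6) and a union bound over the queries of the second run, the two runs differ with probability at most $d^{-2}$. Hence
$$|\mathbb E[\xi\,\Phi_F(w)]|\le\mathbb E|\Phi_F(w)-\hat\Phi|+\mathbb E|\hat\Phi-\bar\Phi|\le2M/d^2.\qquad∎$$

To pass from values to gradients, we smooth. Let $\zeta$ be uniform on $[1,2]^d$, and for a continuous function $h$ on $\mathbb R^d_+$ let $H(c)=\mathbb E_\zeta\,h(c\circ\zeta)$. In the variable $c_i>0$, this is an average of functions of the form $c_i^{-1}\int_{c_i}^{2c_i}\phi$. Differentiating gives
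$$D_i(c):=c_i\,\partial_iH(c)=\mathbb E_\zeta\big[2h(c\circ\zeta^{i,2})-h(c\circ\zeta^{i,1})-h(c\circ\zeta)\big],$$
where $\zeta^{i,t}$ is $\zeta$ with its $i$-th entry replaced by $t$. If $h$ is convex or concave, then so is $H$. Since its partial derivatives exist, $H$ is then differentiable as a function of the positive coordinates.

In our applications, $h$ is a constant plus or minus $\Phi_F$ composed with a fixed map, and $c$ is determined by $\mathcal V$. Lemma 1 then gives
$$|\mathbb E[\xi\,D_i(c)]|\le8M/d^2.\tag{7}$$

### 7.4 Lower bound on the condition number (Proof of Theorem 3)

Let $L$ be the largest condition number of the scheme on the class, which we may assume finite. For a large absolute constant $K$, put
$$r=\Big\lfloor\sqrt{d/(K\log(Nd))}\Big\rfloor,\qquad T=4r.$$
We prove that $L\ge\frac1{16}(27/16)^r$, which implies the theorem. Since $L\ge3/4$, we may assume $r\ge1$. Let $k=\lfloor d/(18r)\rfloor$. For large $K$ we have $k\ge d/(36r)$ and $8T/d\le1/4$.

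We write $\rho(Z|B)=|Z\cap B|/|B|$ for the density of $Z$ in $B$.

**Step 1: the random blocks.** Fix disjoint sets $C,Y\subseteq V$ of sizes $12rk$ and $6rk$. Split them independently and uniformly at random into labelled blocks of size $k$:
$$C=C_1\cup\dots\cup C_{3T},\qquad Y=P_1\cup\dots\cup P_r\cup W_1\cup\dots\cup W_{5r}.$$
The hidden set is $P=\bigcup_aP_a$, and the $W_b$ are decoys. The blocks of $C$ record the current step. For $0\le j\le T$ let
$$E_j=\bigcup_{b>T+j}C_b,\qquad B_j=P\cup W_{j+1}\cup\dots\cup W_{j+r}.$$
The view $\mathcal V_j$ consists of $E_j$, the unions $P_a\cup W_{a+j}$ for $1\le a\le r$, and the remaining blocks $W_b$.

Given $\mathcal V_j$, the sets $P_a$ are independent uniform halves of these unions. The blocks $C_b$ form uniform partitions of $E_j$ and of $C\setminus E_j$.

**Step 2: one monotone function for all views.** Let $\epsilon=1/(4T)$ and $\theta_j=1/4+2j\epsilon$. Define a Boolean function $f_j$ by setting $f_j(Z)=1$ if and only if
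$$\rho(Z|P)\ge\theta_j+\epsilon,\qquad\text{or}\qquad\rho(Z|P)\ge\theta_j-\epsilon\ \text{ and }\ \rho(Z|B_j)\ge\theta_j .$$
Each $f_j$ is monotone, and $f_0\ge f_1\ge\dots\ge f_T$ because $\theta_{j+1}-\epsilon=\theta_j+\epsilon$. Each $f_j$ equals $1$ on supersets of $P$ and $0$ on sets disjoint from $P$.

Let $\gamma_j=0.9+j/(20T)$. Define a Boolean function $U_j$ by setting $U_j(Z)=1$ if and only if
$$\rho(Z|C)\ge0.8,\qquad\text{or}\qquad\rho(Z|E_j)\ge\gamma_j\ \text{ and }\ f_j(Z)=1.\tag{8}$$
Call $Z$ *$j$-regular* if the densities $\rho(Z|C_b)$ differ by at most $1/20$ among the blocks inside $E_j$, and also among the blocks outside $E_j$.

**Lemma 2.** *If $Z\subseteq Z'$, where $Z$ is $j$-regular and $Z'$ is $l$-regular, then $U_j(Z)\le U_l(Z')$.*

*Proof.* Assume $U_j(Z)=1$. The claim is immediate if $l=j$ or if $Z$ satisfies the first condition in (8). So assume that $Z$ satisfies the second.

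Suppose $l>j$. By the regularity of $Z$, every block of $E_j$ has density at least $0.85$ for $Z$, hence also for $Z'$. One of these blocks, $C_{T+l}$, lies outside $E_l$. By the regularity of $Z'$, all blocks outside $E_l$ then have density at least $0.8$. Since $E_l\subseteq E_j$, we obtain $\rho(Z'|C)\ge0.8$.

Suppose $l<j$. By the regularity of $Z'$, each of the $j-l$ blocks of $E_l\setminus E_j$ has density at least $\rho(Z'|E_j)-1/20$. The set $E_l$ has at least $T$ blocks, so
$$\rho(Z'|E_l)\ge\rho(Z'|E_j)-\frac{j-l}{20T}\ge\gamma_l .$$
Finally, $f_l(Z')\ge f_j(Z)=1$. ∎

Set $U(Z')=1$ if, for some $j$, the set $Z'$ contains a $j$-regular $Z$ with $U_j(Z)=1$, and set $U(Z')=0$ otherwise. Then $U$ is monotone. By Lemma 2, it agrees with $U_j$ on all $j$-regular sets. Since $\rho(E_0|C)=2/3$, we get in particular
$$U(\varnothing)=0,\qquad U\big(E_0\cup(Y\setminus P)\big)=0,\qquad U(E_T\cup P)=1.\tag{9}$$
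Our penalty is $F(A)=2-U(V\setminus A)$ for $A\ne\varnothing$, with $F(\varnothing)=0$. It is monotone, and $F(V)=2$.

**Step 3: each view predicts the oracle.** Let $\bar U_j$ be given by (8), with the condition $f_j(Z)=1$ replaced by $\rho(Z|B_j)\ge\theta_j$. This monotone function is determined by $\mathcal V_j$. We have $U(Z)=\bar U_j(Z)$ whenever $Z$ is $j$-regular and $|\rho(Z|P)-\rho(Z|B_j)|\le\epsilon$.

Fix $Z$ and condition on $\mathcal V_j$. Hoeffding's inequality applies to sampling without replacement, and to independent sums of such samples [21]. Each density $\rho(Z|C_b)$ therefore deviates from its mean by more than $1/40$ with probability at most $2e^{-k/800}$. The density $\rho(Z|P)$ has mean $\rho(Z|B_j)$, and deviates from it by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2rk}=2e^{-k/(128r)}$. Hence
$$\mathbb P\big(U(Z)\ne\bar U_j(Z)\mid\mathcal V_j\big)\le26r\,e^{-k/(800r)}\le26d\,(Nd)^{-K/28800}.$$
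For large $K$, condition (6) holds for every view $\mathcal V_j$, with $M=2$.

**Step 4: the path.** On $\mathbb R^d_+$ let $h(c)=2-\Phi_F([\mathbb 1-c]_+)$. This function is concave, nondecreasing and $2L$-Lipschitz, and it depends only on $\min\{c,\mathbb 1\}$. Let $H$ be its smoothing from Section 7.3.

With $\tau=(2/3)^T$, define $c^0,\dots,c^T$ by
$$c^j_i=\begin{cases}\tau\,(3/2)^j\,3^a&i\in P_a,\\ \tau\,2^{-j}\,3^b&i\in W_b,\\ 1&i\in E_j,\\ 0&\text{otherwise.}\end{cases}$$
The vector $c^j$ takes the same value on $P_a$ and on $W_{a+j}$, so it is determined by $\mathcal V_j$.

From $c^j$ to $c^{j+1}$, the coordinates in $P$ increase by half, those in $Y\setminus P$ decrease by half, and the others do not increase. Let $\xi_i$ be $1$ on $P$, $-1$ on $B_j\setminus P$ and $0$ elsewhere, so that $\mathbb E[\xi_i\mid\mathcal V_j]=0$. Monotonicity outside $Y$, concavity on $Y$ and the inequalities $D_i\ge0$ give
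$$H(c^{j+1})-H(c^j)\le\frac12\sum_{i\in P}D_i(c^j)-\frac12\sum_{i\in Y\setminus P}D_i(c^j)\le\frac12\sum_{i\in Y}\xi_iD_i(c^j).$$
By (7), the right side has expectation at most $8/d$. Summing over $j$,
$$\mathbb EH(c^T)\le\mathbb EH(c^0)+\tfrac14.\tag{10}$$

It remains to evaluate the endpoints. We have $c^T\ge\mathbb 1_{E_T\cup P}$, so (9) gives $H(c^T)\ge1$.

By (9) and the bound on the distortion, $h\le2-\frac34\cdot2=\frac12$ on all vectors supported in $E_0\cup(Y\setminus P)$. The vector $c^0\circ\zeta$ differs from such a vector only on $P$, where its entries are at most $2\tau3^r=2(16/27)^r$. Therefore
$$H(c^0)\le\tfrac12+4L(16/27)^r.$$
Substituting both bounds in (10) gives $L\ge\frac1{16}(27/16)^r$. ∎

### 7.5 The $\ell_2$-relaxation (Proof of Theorem 4 and Corollary 1)

By scaling, we may assume $F(V)=1$. Write $\eta=d^{-1/2}$.

**Convexity.** The function $\psi$ is nondecreasing, $C^1$ and piecewise $C^2$, with $\psi''\ge-2$. On $[0,\pi/2]$ we have $\psi\ge\sin^2u$ and $1-\psi\ge(1-\eta)\cos^2u$. Hence
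$$\psi'=2(1-\eta)\sin u\cos u+\eta\cos u\le2\sqrt{\psi(1-\psi)}+\eta.\tag{11}$$
The upper bound also holds for $u\ge\pi/2$, where $\psi'=0$.

Let $f(p)=\mathbb EF(S)$ be the multilinear extension, where $S$ has independent coordinates with means $p_i$. Put $\nu_i=p_i(1-p_i)$ and $m_{ij}=\partial_{ij}f(p)$, so that $m_{ii}=0$.

The variables $\chi_i=(\mathbb 1_{i\in S}-p_i)/\sqrt{\nu_i}$, defined for $\nu_i>0$, and their products over distinct pairs are centered and orthonormal. For $i\ne j$,
$$\mathbb E[F(S)\chi_i\chi_j]=\sqrt{\nu_i\nu_j}\,m_{ij},\qquad\mathbb E[F(i|S)\chi_j]=\sqrt{\nu_j}\,m_{ij}.$$
Both $F(S)$ and $F(i|S)$ lie in $[0,1]$. Thus $|m_{ij}|\le1$, and both variances are at most $1/4$. Bessel's inequality gives the first two of the bounds
$$\sum_{i,j}\nu_i\nu_jm_{ij}^2\le\frac12,\qquad\sum_{i,j}\nu_jm_{ij}^2\le\frac d4,\qquad\sum_{i,j}m_{ij}^2\le d^2.$$

Consider $g(u)=f(\psi(u_1),\dots,\psi(u_d))$ on $\mathbb R^d_+$. The off-diagonal entries of its Hessian are $\psi'(u_i)\psi'(u_j)m_{ij}$. By (11) and the triangle inequality, their Frobenius norm is at most
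$$\frac4{\sqrt2}+2\cdot2\eta\cdot\frac{\sqrt d}2+\eta^2d=2\sqrt2+3.$$
The diagonal entries $\psi''(u_i)\,\partial_if$ are at least $-2$.

Since $2\sqrt2+5<8$ and $g$ is $C^1$, the function $g(u)+4\|u\|_2^2$ is strongly convex, and it remains convex and nondecreasing if the coefficient $4$ is decreased slightly. At $u=|w|/2$ it equals $2\Gamma_F(w)$. So $\Gamma_F$ is absolute and strongly convex.

**Exactness.** We always have $S_w\subseteq\mathrm{supp}(w)$, with equality if all nonzero entries have magnitude at least $\pi$. This completes items 1 and 2.

**Stability and evaluation.** We return to general $F(V)$. If $w_i=0$, the right derivative of $\Gamma_F$ at $w$ along coordinate $i$ is
$$\frac{\mathbb EF(i|S_w)}{4\sqrt{dF(V)}}.\tag{12}$$
By monotonicity and convexity, the inequality that defines stability holds at $w$ if and only if (12) is positive for all $i\notin J$.

If $J$ is strongly stable for $F$, this is so for every $w$ supported in $J$. For the converse, take $w=\pi\sqrt{F(V)}\,\mathbb 1_A$ with $A\subseteq J$, so that $S_w=A$. This proves item 3.

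A subgradient of $\Gamma_F$ at $w$ has coordinates
$$w_i+\mathrm{sign}(w_i)\,\psi'\Big(\frac{|w_i|}{2\sqrt{F(V)}}\Big)\frac{\mathbb EF(i|S_w)}{4\sqrt{F(V)}}.$$
Querying one sample of $S_w$ and its $d$ neighbours gives item 4.

**The lower bound on the amplitude.** Let $i\in\mathrm{supp}(w)$ and $\Delta=F(i|\mathrm{supp}(w))$, and suppose $|w_i|<\sqrt\Delta$. Let $a$ be the value of $F_2$ after setting $w_i$ to zero. Setting it to $\mathrm{sign}(w_i)\sqrt\Delta$ instead gives the value $a+\Delta$. Convexity between these two points yields
$$\Phi(w)\le a+|w_i|\sqrt\Delta<a+\tfrac12(\Delta+w_i^2)=F_2(w).\qquad∎$$

**Proof of Corollary 1.** The objective in (3) equals $\frac12\|y-Xw\|_2^2+\frac\lambda2\mathbb EF(S_{\sqrt{\mu/\lambda}\,w})$. It is at most the combinatorial objective everywhere. By the first assumption, the two agree at $\bar w$.

We have $z_J=0$, and $\psi'$ vanishes on $[\pi/2,\infty)$. By (12), the derivative of the objective at $\bar w$ in a direction $v$ is
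$$\sum_{i\notin J}\Big(\frac{\sqrt{\lambda\mu}\,F(i|J)}{4\sqrt{dF(V)}}\,|v_i|-z_iv_i\Big)\ge0.$$
So $\bar w$ is the unique minimizer of (3), and hence also of the combinatorial objective.

In the asymptotic setting, $\mu$ is of order $n$, $\bar w\to w^*$ in probability, and $z=O_P(\sqrt n)$. The first assumption follows from $\lambda/n\to0$. The second follows from $\lambda\to\infty$ and weak stability. ∎

### 7.6 Lower bound for norms (Proof of Theorem 5)

Let $k=\sqrt{2d\log(Nd^2)}$ and $M=\log_2(1+d/k)$. Let $R$ be a uniformly random subset of $V$, and define
$$F(A)=f(|A\cap R|,|A\setminus R|),\qquad f(a,b)=\log_2\Big(1+\frac{\min\{a+b,\ 2b+k\}}k\Big).$$
The function $f$ is concave and nondecreasing. Also $F(R)\le1$ and $F(V)\le M$.

**The homogeneous envelope is tight.** We first note that $f(a,b)\le f(a,0)+f(0,b)$. For $a\le k$, this follows from $1+(a+b)/k\le(1+a/k)(1+b/k)$. For $a>k$, we have $f(a,0)=1$ and $f(a,b)\le\log_2(2+2b/k)=1+f(0,b)$.

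Fix $A$, with $a=|A\cap R|$ and $b=|A\setminus R|$. Define a measure $s$ on $A$ by spreading the mass $f(a,0)$ uniformly on $A\cap R$, and the mass $f(a,b)-f(a,0)$ uniformly on $A\setminus R$.

For $B\subseteq A$, the value $s(B)$ is a linear function of $(|B\cap R|,|B\setminus R|)$. This linear function is at most $f$ at the four corners of $[0,a]\times[0,b]$, hence on the whole rectangle by concavity. By monotonicity, $s(B)\le F(B)$ for all $B\subseteq V$.

Every fractional cover of $A$ therefore costs at least $s(A)=F(A)$. This shows $\Omega_\infty(\mathbb 1_A)=F(A)$.

**No tractable norm is close.** Let $\bar F(A)=\log_2(1+|A|/k)$. It differs from $F(A)$ only if $|A\cap R|-|A\setminus R|>k$, which has probability at most $e^{-k^2/(2d)}=1/(Nd^2)$. So (6) holds with a trivial view, and $\mathbb EF(V)\ge(1-d^{-2})M$.

Let $H$ be the smoothing of $h=\Phi_F$, and let $c=\frac12\mathbb 1$. Let $\xi_i=1$ for $i\in R$ and $\xi_i=-1$ otherwise. Since $H$ is convex and positively homogeneous, $H(c)=\sum_iD_i(c)$ and $H(w)\ge\nabla H(c)^\top w$ for all $w\ge0$. Hence
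$$1\ge\Phi_F(\mathbb 1_R)\ge H(\tfrac12\mathbb 1_R)\ge\sum_{i\in R}D_i(c)=\frac12H(c)+\frac12\sum_i\xi_iD_i(c).$$
We also have $H(c)\ge\Phi_F(c)\ge F(V)/(2\alpha)$. Taking expectations and using (7),
$$1\ge\frac{(1-d^{-2})M}{4\alpha}-\frac{4M}d.$$
For $d\ge16$ we have $M\le\log_2(1+\sqrt d)\le d/4$. It follows that $\alpha\ge(1-d^{-2})M/8\ge M/9$. ∎
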